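# A Sharp Limit on the Number of Change-points for Rarely Replanning Learners in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise stationary Markov decision processes (MDPs) with $S$ states, horizon $T$ and an unknown number $K$ of change-points fixed in advance. Alami, Mahfoud and Moulines (2023) aim at regret $\tilde O(\sqrt{KT})$ by restarting UCRL2 whenever a detector fires. This design is *lazy*: if nothing changes, it has regret $\tilde O(\sqrt T)$ and uses polylogarithmically many stationary policies. We determine how many changes a lazy learner can survive, allowing any detector and any randomized policies. For every fixed $S\ge2$, the threshold is $T^{S/(2S-1)}$. That many changes force regret $T/\mathrm{polylog}\,T$, while one lazy algorithm has regret $T^{1-\Omega(1)}$ under polynomially fewer changes. Thus two states and $T^{2/3}$ changes defeat every lazy learner. With $S=\lceil\log_2T\rceil$, the optimal lazy regret is $\tilde\Theta(\min\{K\sqrt T,T\})$.

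## 1 Introduction

An agent in an unknown MDP usually works in episodes. It computes a stationary policy, follows it for a long time, and plans again when it has enough new data. If the MDP may change abruptly, a natural addition is a detector that watches the data and orders a restart.

The algorithm R-BOCPD-UCRL2 of Alami, Mahfoud and Moulines (2023) is built this way. It does not know $K$. Its advertised regret is $\tilde O(DS\sqrt{AKT}+K/\mathrm{KL}_{\min})$, where $A$ is the number of actions, $D$ is the largest diameter, and $\mathrm{KL}_{\min}$ is the smallest divergence between successive kernels. One could try to improve it with a sharper detector, a better planner, or random exploration inside each policy. We ask how far all such improvements can go.

**Key Contributions:**

1. We prove that every lazy learner has worst-case regret at least
$$\Psi_S(K,T)=\min\Big\{K\sqrt T,\ K^{\frac{2S-1}{2S+1}}T^{\frac{S+1}{2S+1}},\ T\Big\},$$
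up to logarithmic factors. This reaches $T$ at $K=T^{S/(2S-1)}$.
2. We give a lazy algorithm that shows this threshold is sharp for every $S$. It allows arbitrary changes in rewards and transitions.
3. The same algorithm has regret $\tilde O(K\sqrt T)$. This is optimal among lazy learners for $K\le T^{1/4}$, and for all $K\le\sqrt T$ when $S=\lceil\log_2T\rceil$.

The lower bound depends on having several states. The adversary draws some of the MDP's own noise in advance and implements it through change-points. It then knows where the agent will be without observing it, and alters the reward of the edge farthest away on a cycle. One sample of that edge reveals nothing. Two samples require $2S$ costly actions in quick succession, which a stationary policy with low regret rarely produces.

## 2 Related work

### 2.1 Policy switches in stationary MDPs

UCRL2 has regret $\tilde O(DS\sqrt{AT})$ and uses $O(SA\log T)$ episodes (Jaksch et al., 2010). Bai et al. (2019) and Qiao et al. (2022) show that very few policy switches also suffice in stationary episodic MDPs.

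### 2.2 Non-stationary RL

With $K$ known, scheduled restarts and sliding windows give $\tilde O(K^{1/3}T^{2/3})$ (Jaksch et al., 2010; Gajane et al., 2018). With $K$ unknown, Auer et al. (2019) obtain $\tilde O(\sqrt{KT})$ for bandits, and Wei and Luo (2021) state this rate for MDPs with known $D$. Gerogiannis et al. (2026) dispute a step of the latter analysis, which we do not use. For episodic MDPs, they prove an $\Omega(\sqrt{KT})$ lower bound and match it under separation and reachability assumptions. These three methods for unknown $K$ interrupt their policy polynomially often, so none is lazy.

The closest lower bounds we know concern bandits. Garivier and Moulines (2011) show that stationary regret $B$ forces regret of order $T/B$ under two changes. We borrow their idea of attacking a poorly explored block of time. Marinov and Zimmert (2021) and Qian and Wei (2026) show that adapting to $K$ is costly against an adversary that *reacts* to the learner. In particular, static regret $O(\sqrt T)$ forces dynamic regret $\Omega(K\sqrt T)$. We obtain that price for lazy learners from changes fixed in advance.

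### 2.3 Background on the testing and planning tools

Bounding a mixture by its $\chi^2$ divergence, and detecting it through repeated observations, are standard in distribution testing (e.g. Paninski, 2008). Cutting a mixture of Markov chains into excursions goes back to Diaconis and Freedman (1980). Our planner is a form of inverse gap weighting (Abe and Long, 1999), written as a log-barrier on occupancy measures as in Lee et al. (2020).

## 3 Problem Formulation

**Switching-MDP problem.** There are $S$ states and $A$ actions, and rewards lie in $[0,1]$. At most $K<T$ change-points cut $\{1,\dots,T\}$ into *periods* of arbitrary lengths. In each period the environment is one MDP of diameter at most $D$, where $1\le D\le T$.

**Exogeneity.** The periods and their MDPs are fixed before the interaction.

**Regret.** Let $\rho_t^\star$ be the optimal average reward of the MDP in force at time $t$. The regret is $\mathfrak R=\sum_t(\rho^\star_t-\mathbb E r_t)$.

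**Learners.** A learner knows $S,A,D,T$. At time $t$ it selects a randomized stationary policy $\pi_t$, using its history and a private random seed. The action is drawn from $\pi_t(\cdot|s_t)$ with fresh randomness. A *switch* is a time with $\pi_t\ne\pi_{t-1}$.

We write $\mathrm{poly}$ for a polynomial in $S,A,D,\log T$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Lazy learner).** A learner is *lazy* if, on every stationary MDP, its regret is at most $\mathrm{poly}\cdot\sqrt T$ and its expected number of switches is at most $\mathrm{poly}$.

The definition imposes nothing on problems that contain a change.

## 4 The Limits of Lazy Change-point Detection

### 4.1 The lower bound

**Theorem 1 (Finite-time lower bound).** Let $S\ge2$, let $N\geq1$ be an integer, and let $B\ge N$. Suppose a learner has regret at most $B$ and at most $N$ expected switches on every stationary MDP with $S$ states, two actions and diameter at most $S$. Take integers $K\ge10^4$ and $w\ge256S$, and put $\alpha=10^5S^2B/T$ and $x=\alpha w$. Assume
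$$x\le\frac18,\qquad Kw\le\frac T{20N},\qquad NK^2w\,(x^{2S}+\alpha x^{S+1})\le\frac T{400}.\tag{1}$$
Then some problem with $S$ states, two actions, diameters at most $S$ and at most $K$ changes gives
$$\mathfrak R\ge \frac{Kw}{2560\,S}.$$

**Corollary 1.** For every lazy learner, all large $T$, $2\le S\le\lceil\log_2T\rceil$ and $10^4\le K<T$, some such problem gives $\mathfrak R\ge\Psi_S(K,T)/\mathrm{polylog}\,T$.

**Discussion 1 (Consequence for R-BOCPD-UCRL2).** The analysis of Alami et al. asserts that, with high probability, no restart occurs in a stationary MDP. With confidence parameter $1/T$, this would make their algorithm lazy. Our instances can be arranged so that every change moves a transition row by $1/4$ in total variation (Appendix A). For $S=2$ and $K=T^{2/3}$, the advertised bound would then be $\tilde O(T^{5/6})$, whereas every lazy learner has regret $\tilde\Omega(T)$.

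These instances contain short periods. The model of Alami et al. admits them, although their asymptotic corollary presumes long periods. No choice of detector extends that corollary to the full model.

### 4.2 A matching strategy

**Models.** Replace $r_t$ by a bit $b_t\sim\mathrm{Ber}(r_t)$. Write $z_t=(s_t,a_t)$, $y_t=(b_t,s_{t+1})$ and $m=SA$. An MDP is then a family of multinomial laws $M(y|z)$. Let $\mathcal M$ be the set of models with diameter at most $2D$ and all entries at least $1/(4ST)$.

For a time interval $I$ with counts $n_I(z)$ and empirical model $\bar M_I$, define
$$G_M(I)=\sum_zn_I(z)\,\mathrm{KL}\big(\bar M_I(\cdot|z)\,\|\,M(\cdot|z)\big)=\max_{M'}\ \log\prod_{t\in I}\frac{M'(y_t|z_t)}{M(y_t|z_t)}.$$
With a large absolute constant $C_0$, set
$$\Lambda_0=1+(2Sm+4)\log(T+1),\qquad \Lambda=(m+9\Lambda_0)(2+\log4ST),\qquad\lambda=C_0\Lambda .$$

**Planner.** Given $\hat M\in\mathcal M$ with mean rewards $\hat r$, and $0<\gamma\le1/m$, let $\mu$ maximize
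$$\sum_z\mu(z)\hat r(z)+\gamma\sum_z\log\mu(z)$$
over the stationary state-action distributions of $\hat M$. Play $\pi(a|s)=\mu(s,a)/\mu(s)$, where $\mu(s)=\sum_a\mu(s,a)$.

**Probes.** Probes are patterns looked for in the trajectory of $\pi$. They do not affect the actions. Fix $w$ and $\eta$, and let $d_s=1+\lfloor\eta w\mu(s)\rfloor$. There are two kinds of *task*. Each starts at some time $t$ in a state $s$, and this counts as the first visit to $s$.

- The *return task* succeeds if the $d_s$-th visit to $s$ occurs before time $t+w$. It ends on arrival at that visit.
- An *edge* from $s$ to $s'$ is a pair $(z,y)=((s,a),(b,s'))$. Its task succeeds if $z$ is first played within the first $d_s$ visits to $s$, before time $t+w$, and with outcome $y$. It ends on arrival at $s'$.

A *probe* consists of a start state, a simple path of $i\geq0$ edges from there to a state $s$, and a *trial*. The trial is either the return task at $s$ or a simple cycle of $l$ edges from $s$, with $i+l\le S$. Loops count as cycles. A path or cycle succeeds if its edge tasks succeed one after another.

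Cut an episode into *windows* of $2Sw$ steps. In a window, let $I_0$ indicate that it begins in the probe's start state and that the path succeeds. Let $I_1$ indicate that the trial then succeeds, and $I_2$ that it succeeds again immediately afterwards. All these tasks fit in the window. With $\hat p$ the success probability of the trial under $(\hat M,\pi)$, the window's score is
$$Y=I_0\,(I_1I_2-2\hat pI_1+\hat p^2).$$

Let $\beta(s,a)=1-(1-\pi(a|s))^{d_s}$. Let $\bar q$ and $\bar p$ be the products of $\beta$ along the path and the cycle, with $\bar p=1$ for a return task. The *weight* of the probe is $v=\bar q\bar p^2$.

**Algorithm 1.** Run phases $j=1,2,\dots$ with $\gamma=\gamma_j=\sqrt{j/T}/m$. Each phase starts with no data and repeats the following episode.

1. Choose $\hat M\in\mathcal M$ with $G_{\hat M}\le\Lambda_0$ on the phase so far. If there is none, end the phase.
2. Follow the planner's policy. End the episode once some pair has been played $\max\{1,n\}$ times in it, where $n$ is that pair's earlier count in the phase.
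3. After every step, end both the episode and the phase if an alarm holds:
   - (i) some interval $I$ of the episode has $G_{\hat M}(I)>\Lambda$;
   - (ii) some interval $I$ of the episode has $|I|\ge n_0:=C_0\lambda D^2/\gamma$ and a count $n_I(z)\notin[\,|I|\mu(z)/2,\ 4|I|\mu(z)\,]$;
   - (iii) for some powers of two $w\in[1,2T]$ and $\eta\in[1/T,1]$, the scores of some probe over the $J$ completed windows sum to more than $3(\sqrt{Jv\lambda}+\lambda)$.

### 4.3 Performance guarantees

**Theorem 2 (Few changes).** Algorithm 1 makes at most $\mathrm{poly}\cdot(K+1)$ switches in expectation and has $\mathfrak R\le\mathrm{poly}\cdot(K+1)\sqrt T$. In particular, it is lazy. If $K$ is known, using $\gamma=\sqrt{(K+1)/T}/m$ in every phase gives $\mathfrak R\le\mathrm{poly}\cdot\sqrt{(K+1)T}$, with the same bound on switches.

**Theorem 3 (Many changes).** Fix $S,A,D$. For all $K\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 satisfies
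$$\mathfrak R\le\varepsilon T+\varepsilon^{-8(S+1)^2}\,K^{\frac{2S-1}{2S+1}}\,T^{\frac{S+1}{2S+1}}\ \mathrm{polylog}\,T,$$
where the last factor depends on $S,A,D$ but not on $K$ or $\varepsilon$.

**Corollary 2 (Sharp threshold).** Fix $S\ge2$, $A=2$ and $D=S$. If $K\ge T^{S/(2S-1)}$, every lazy learner has worst-case regret at least $T/\mathrm{polylog}\,T$. If $K\le T^{S/(2S-1)-\xi}$ for a fixed $\xi>0$, Algorithm 1 has regret $T^{1-\Omega(1)}$.

The first claim is Corollary 1. For the second, take $\varepsilon$ to be a small negative power of $T$ in Theorem 3.

**Discussion 2 (Optimality of $K\sqrt T$).** The middle term of $\Psi_S$ equals $K\sqrt T\,(\sqrt T/K^2)^{1/(2S+1)}$. Hence $\Psi_S=K\sqrt T$ for $K\le T^{1/4}$. For $S=\lceil\log_2T\rceil$, we have $\Psi_S\ge\frac12\min\{K\sqrt T,T\}$ for every $K$. In both cases Corollary 1 is matched, up to logarithms, by Theorem 2 and the trivial bound $T$.

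## 5 Discussion & Closing Remarks

Few switches are compatible with regret $\tilde O(\sqrt{KT})$ when $K$ is known. A lazy learner, which must also be near-optimal when nothing changes, breaks down at $T^{S/(2S-1)}$ changes. The exponent has the same origin in both bounds. Reaching a cycle and going round it twice takes at most $2S$ edges, and an exogenous adversary can make all $2S$ necessary and rare.

**Limitations and Future Work:** For fixed $S$ and $T^{1/4}\ll K\ll T^{S/(2S-1)}$, our regret bounds do not match, because of the dependence on $\varepsilon$ in Theorem 3. Algorithm 1 needs $D$, and we have not optimized its running time or its dependence on $S,A,D$. The lower bound counts switches between memoryless policies, so frequent scheduled exploration falls outside it.

## A Derivation of the lower bound

**Proof of Theorem 1.**

**Step 1: The stationary MDP.** The MDP $M_0$ has states $\mathbb Z_S$ and two actions.

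- *Move* leads from $s$ to $s+1$ and pays $\mathrm{Ber}(r_0)$, where $r_0=\frac12-\frac1{4S}\ge\frac14$.
- *Stay* pays $\mathrm{Ber}(\frac12)$. Each step $t$ is independently a *jump step* with probability $1/w$. At a jump step, *stay* leads to a uniform state $U_t$. At other steps it keeps the state.

The optimal gain is $\frac12$, so the learner makes at most $4SB$ moves in expectation. Every MDP below has the same transitions under *move*, and hence diameter less than $S$.

**Step 2: A quiet block.** Take $100N$ disjoint blocks of length $L=\lfloor T/(100N)\rfloor\ge T/(200N)$. By averaging, one block contains at most $1/50$ switches and at most $0.08SB/N$ moves in expectation under $M_0$. Fix this block.

Let $\pi$ be the policy at its first step. Call $\pi$ *calm* if $\pi(\text{move}|s)\le\alpha$ for all $s$. The *frozen* process follows $\pi$ throughout the block. Let $F$ be the event that the learner, when fed the frozen trajectory, does not switch in the block. Couple the true and frozen processes so that they agree until the first switch.

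Put $\omega=\lceil4SB/N\rceil\le5SB/N$. Then
$$\mathbb P_0(F^c)\le\tfrac1{50},\qquad\mathbb P_0(F,\text{ at least }\omega\text{ moves})\le\tfrac1{50}.$$

Suppose $\pi(\text{move}|s)>\alpha$ for some $s$. Under *stay*, the mean time to reach $s$ is at most $Sw$, and the mean return time to $s$ is $S$. From any state, the mean time until the next move is therefore at most $Sw+S/\alpha\le2S/\alpha$. By Markov's inequality, the frozen process makes fewer than $\omega$ moves with probability at most $2S\omega/(\alpha L)\le1/50$. Hence
$$\mathbb P_0(F,\ \pi\text{ calm})\ge0.94.\tag{2}$$

**Step 3: The attack.** Let $k=K/10$ and $\phi=kw/L$. By (1), $\phi\le1$. Mark each jump step of the block independently with probability $\phi$. The *spell* of a jump step $t$ runs from $t+1$ through the next jump step, or to the end of the block. Its *special move* is *move* at state $U_t-1$.

For each marked jump, draw $Z\sim\mathrm{Ber}(r_0)$. At the non-jump steps of its spell, the special move pays $Z$. Call the spell *good* if it is marked and $Z=1$. Everything else is as in $M_0$.

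This environment is a mixture of exogenous problems. To see this, scan the block from left to right. At each step, reveal whether it is a marked jump and, if so, its $U_t$ and $Z$. Inside marked spells, also reveal whether the step is a jump. What is revealed at a step depends only on earlier revelations. So, given everything revealed, the remaining steps are independent jumps with probability $(1-\phi)/(w-\phi)$, and the unrevealed destinations are uniform. This describes a deterministic sequence of MDPs.

With $X$ marked jumps, that sequence has at most $4X+2$ changes. This is at most $K$ when $X\le2k$. Since $X$ is binomial with mean $k$, we have $\mathbb P(X>2k)\le1/k$.

**Step 4: The attack goes unnoticed.** Condition on the seed and on a history before the block that gives a calm $\pi$. In the frozen process, the jump steps, destinations, states and actions have the same joint law under the attack and under $M_0$. They are independent of the marks and of the variables $Z$.

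Given these quantities, rewards in different spells are independent. Suppose the special move is played at $n$ non-jump steps of a spell. Under the attack, those rewards have law
$$(1-\phi)\,\mathrm{Ber}(r_0)^{\otimes n}+\phi\,\mathrm{Law}(Z,\dots,Z).$$
For $n\le1$ this equals their law under $M_0$. For $n\ge2$, its $\chi^2$ divergence from that law is
$$\phi^2\big(r_0^{2-n}+(1-r_0)^{2-n}-1\big)\le2\phi^24^{n-2}.$$

From any point, the rest of a spell contains a move with probability at most $\alpha w=x$. By the Markov property, a spell contains at least $i$ moves with probability at most $x^i$.

If the learner played *stay* at the jump $t$, the spell starts at $U_t$, and $n$ special moves require $nS$ moves. Otherwise, which has probability at most $\alpha$, they require $(n-1)S+1$ moves. So, for $n\geq2$, at least $n$ special moves occur with probability at most $x^{(n-2)S}(x^{2S}+\alpha x^{S+1})$.

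There are $L/w$ jumps in expectation, and $4x^S\le\frac12$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\text{attack}\,\|\,M_0)\le\frac Lw\,4\phi^2(x^{2S}+\alpha x^{S+1})\le\frac{8NK^2w}T(x^{2S}+\alpha x^{S+1})\le\frac1{50}.$$
By Pinsker's inequality and (2), the attack satisfies $\mathbb P(F,\ \pi\text{ calm})\ge0.84$.

**Step 5: The regret.** Let $\mathcal R$ be the sum over $t$ of $\rho^\star_t$ minus the current mean reward of $z_t$. At the non-jump steps of a good spell, circling is optimal, with gain
$$\rho_1=\frac{1+(S-1)r_0}S\ge\frac12+\frac1{4S}.$$
At all other steps $\rho_t^\star=\frac12$, and the summand is nonnegative.

In a good spell, a special move contributes $\rho_1-1$. The $S-1$ ordinary moves between two special moves contribute $1-\rho_1$. Each good spell thus contributes at least $-\frac12$, so $\mathcal R\ge-k$ whenever $X\le2k$.

Let $H$ count the steps in good spells. The indicator of being in a good spell starts at $0$. At each step it is resampled from $\mathrm{Ber}(\phi r_0)$ with probability $1/w$. Its covariance at lag $u$ is therefore at most $\phi r_0(1-1/w)^u$, and
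$$\mathbb EH\ge\phi r_0(L-w)\ge r_0kw/2,\qquad\operatorname{Var}H\le2r_0kw^2 .$$
By Chebyshev's inequality, $\mathbb P(H<kw/16)\le128/k$.

Let $V$ count the moves of the frozen process in marked spells. For calm $\pi$ we have $\mathbb EV\le\alpha\phi L\le k/8$, so $V>k$ has probability at most $\frac18$.

Thus $F$, $X\le2k$, $H\ge kw/16$ and $V\le k$ hold together with probability at least $0.84-129/k-\frac18>\frac12$. On this event,
$$\mathcal R\ge\frac{H-X}{4S}-\frac V2\ge\frac{kw}{64S}-k.$$
It follows that
$$\mathbb E[\mathcal R\,\mathbf 1\{X\le2k\}]\ge \frac{kw}{128S}-k\ge \frac{kw}{256S}.$$
Some problem in the mixture with $X\le2k$ has at least this regret. ∎

**Size of the changes.** Except at the two ends of the block, every change alters a row of *stay* by at least $\frac14$ in total variation. To enlarge the two remaining changes, let *move* fail with probability $\frac12$ at the first and last steps of the block. Diameters remain below $2S$. The probability in Step 5 falls by at most $2\alpha$ and stays above $\frac12$, and the bounds on $\mathcal R$ fall by at most $2$.

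**Proof of Corollary 1.** By monotonicity in $K$, we may assume $K\le T^{S/(2S-1)}$. Laziness gives the hypothesis of Theorem 1 with $N=\mathrm{polylog}\,T$ and $B=N\sqrt T$.

Put $w_0=\Psi_S/K$. Then $T^{1/3}\le w_0\le\sqrt T$, $Kw_0\le T$ and $K^2w_0(w_0/\sqrt T)^{2S}\le T$. Take $w=\lfloor w_0/(10^7S^2N^2)\rfloor$, which exceeds $256S$ for large $T$.

We have $x\le w_0/(100N\sqrt T)$, and the first two conditions in (1) follow. The third follows from $NK^2wx^{2S}\le T/800$ and $NK^2w\alpha x^{S+1}\le N(Kx)^2\le T/10^4$. ∎

## B Control of the planner and the probes

**Lemma 1 (Planner).** There are $g\in[0,2]$ and a function $h$ of span at most $4D$ such that, with $f(b,s')=b+h(s')$,
$$\hat Mf(z)-h(s)=g-\gamma/\mu(z)\qquad\text{for all }z=(s,a).\tag{3}$$
Moreover, $\mu(z)\ge\gamma/(6D)$ for all $z$.

*Proof.* The uniform policy gives a positive feasible point, so the maximizer is positive. Equation (3) is its Lagrange condition. Averaging (3) under $\mu$ gives $g=\sum_z\mu(z)\hat r(z)+m\gamma\in[0,2]$.

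Suppose a function of the state has expected increment at most $\theta\geq0$ under every pair of $\hat M$. Following a fastest policy between two states shows that its span is at most $2D\theta$. By (3), this applies to $h$ with $\theta=2$. Then (3) gives $\gamma/\mu(z)\le2+4D\le6D$. ∎

**Lemma 2 (Counts).** Let $\tau_*=18D^2/\gamma$ and $n\ge\tau_*$. Under $(\hat M,\pi)$ and from any state, the count of $z$ in $n$ steps lies in $[n\mu(z)/2,\,4n\mu(z)]$, except with probability at most $4e^{-cn/\tau_*}$.

*Proof.* Let $\tau(s,s_0)$ be the mean hitting time of $s_0$ from $s$. The mean return time to $z=(s,a)$ is $1/\mu(z)$, so $\mathbb E[\tau(s',s)\mid z]\le6D/\gamma$. By the triangle inequality, $\tau(\cdot,s_0)$ has expected increment at most $6D/\gamma$ under every pair. As in Lemma 1, $\tau\le12D^2/\gamma$.

By Wald's identity, the mean time to play $z$ from $s$ is at most $1/\mu(z)$. So the time $\sigma$ to play $z$ has mean at most $\tau_*$ from every state. The inequality $\sigma^i\le i\sum_{0\le t<\sigma}(\sigma-t)^{i-1}$ and the Markov property give, by induction, $\mathbb E\sigma^i\le i!\,\tau_*^{i-1}\,\mathbb E\sigma$.

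The first play therefore takes more than $n/8$ steps with probability at most $2e^{-n/(16\tau_*)}$. The later return times are i.i.d. with mean $1/\mu(z)$. They satisfy Bernstein's moment condition with variance $2\tau_*/\mu(z)$ and scale $\tau_*$. Apply Bernstein's inequality to the sums of $\lceil n\mu(z)/2\rceil-1$ and of $\lceil2n\mu(z)\rceil$ return times. ∎

**Lemma 3 (Scores).** Condition on the past at the start of a window in which $\pi$ is followed.

- (a) In any environment, $|Y|\le1$ and $\mathbb EY^2\le\mathbb E|Y|\le4v$.
- (b) If one MDP $M$ governs the window, then $\mathbb EY\ge0$, with equality when $M=\hat M$.
- (c) If $w\gamma\le1$, then $v\ge(\eta w\gamma/(12D))^{2S}$.

*Proof.* (a) The possible values of $Y$ are $0$, $\hat p^2$, $\hat p^2-2\hat p$ and $(1-\hat p)^2$. An edge task needs its action to be drawn in one of $d_s$ attempts, so it succeeds with probability at most $\beta(z)$ in any environment. Hence $\hat p\le\bar p$ and $\mathbb E|Y|\le\bar q(\bar p^2+2\hat p\bar p+\hat p^2)\le4v$.

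(b) Let $p_M$ be the success probability of the trial under $M$. A successful trial ends where it began. The strong Markov property gives
$$\mathbb EY=\mathbb P(I_0=1)\,(p_M-\hat p)^2.\tag{4}$$

(c) We have $\beta(z)\ge\frac12\min\{1,d_s\pi(a|s)\}\ge\eta w\gamma/(12D)$, and $v$ has at most $2S$ such factors. ∎

The next lemma shows that a substantially better MDP is visible from every start state. For $\varepsilon\in(0,1)$, put
$$\kappa=\frac{\varepsilon^2}{25D^2S^2m\log4ST},\qquad\delta=\frac{\kappa^{S+1}}2,$$
and let $\eta$ be the largest power of two not exceeding $\delta^2/(32S^2)$.

**Lemma 4 (Some probe responds).** Suppose a window is governed by one MDP $M$ of diameter at most $D$, with $\rho^\star(M)\ge g+\varepsilon$. Whatever the start state, some probe with this $\eta$ has $\mathbb EY\ge(4SD)^{-S}\eta^2v$.

*Proof.* **Step 1: A cycle that has become more likely.** Let $\nu$ be an optimal stationary state-action distribution of $M$. By (3), $\sum_z\nu(z)(M-\hat M)f(z)\ge\varepsilon$. The function $f$ has span at most $5D$, so the inequalities of Pinsker and Jensen give
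$$\sum_{z,y}\nu(z)M(y|z)\log\frac{M(y|z)}{\hat M(y|z)}\ge\frac{2\varepsilon^2}{25D^2}.$$

The flow $\nu(z)M(y|z)$ is a circulation on at most $2Sm$ edges. It is therefore a sum of at most $2Sm$ simple cycles $\mathcal C$, with weights $\theta_{\mathcal C}\le1$. Write $M(\mathcal C)$ for the product of $M(y|z)$ along $\mathcal C$. Some cycle satisfies
$$\theta_{\mathcal C}\log\frac{M(\mathcal C)}{\hat M(\mathcal C)}\ge\frac{\varepsilon^2}{25D^2Sm}.$$
The logarithm is at most $S\log4ST$, so both factors are at least $\kappa$. Every edge of $\mathcal C$ has $M(y|z)\ge\theta_{\mathcal C}$. Hence
$$M(\mathcal C)-\hat M(\mathcal C)\ge\kappa^S(1-e^{-\kappa})\ge\delta.$$

**Step 2: Time limits.** Let $F_M(s)$ be the failure probability of the return task at $s$. The mean return time under $\hat M$ is $1/\mu(s)$, so $F_{\hat M}(s)\le\eta$ by Markov's inequality.

Under $M$, an edge task succeeds with probability $\beta_M(z)M(y|z)$, where
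$$\beta(z)-\beta_M(z)=\pi(a|s)\sum_{i=0}^{d_s-1}F_i.$$
Here $F_i$ is the probability that the first $i$ excursions from $s$ all begin with an action other than $a$ and together last at least $w$ steps. We have
$$F_i\le\min\{F_M(s),(1-\pi(a|s))^i\}\le\sqrt{F_M(s)}\,(1-\pi(a|s))^{\lfloor i/2\rfloor}.$$
Summing gives $\beta_M(z)\ge(1-2\sqrt{F_M(s)})\,\beta(z)$. Also $\beta_{\hat M}(z)\le\beta(z)$.

**Step 3: The probe.** The edges with $M(y|z)\ge1/(2SD)$ form a strongly connected graph. Otherwise some proper set of states would be left with probability less than $1/D$ under each of its pairs, contradicting the diameter bound. Call $s$ *slow* if $F_M(s)>2\eta$.

If a slow state exists, take a shortest path in this graph from the start state to the set of slow states. Use the return task at its endpoint. Then $\hat p-p_M\ge\eta=\eta\bar p$.

Otherwise, take a shortest path to $\mathcal C$ and use $\mathcal C$ as the trial. The path meets the cycle only at its endpoint, so $i+l\le S$. Since $2S\sqrt{2\eta}\le\delta/2$, Steps 1 and 2 give $p_M-\hat p\ge\bar p\,\delta/2\ge\eta\bar p$.

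In both cases, no edge of the path starts at a slow state. Hence $\mathbb P(I_0=1)\ge(4SD)^{-S}\bar q$, and (4) concludes the proof. ∎

## C Derivation of the false alarm control

**Lemma 5.** With probability at least $1-O(1/T)$, the following hold.

- (a) $G_M(I)\le\Lambda_0-1$ for every interval $I$ inside a period with MDP $M$.
- (b) In every episode, for every $w$, $\eta$, probe and $J$, the sum of the first $J$ scores is within $3(\sqrt{Jv\lambda}+\lambda)$ of the sum of their conditional means under $\pi$.
- (c) There are at most $K+1$ phases, each with $O(m\log T)$ episodes.

*Proof.* (a) The empirical model takes at most $(T+1)^{2Sm}$ values. For each fixed value, its likelihood ratio to $M$ has mean at most one. Apply Markov's inequality and a union bound.

(b) Fix a start time and condition on an episode starting then. By Lemma 3(a) and Freedman's inequality, each statement fails with probability at most $2e^{-\lambda}$. There are $e^{O(\Lambda)}$ statements, so a large $C_0$ suffices.

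(c) Each episode other than the last of its phase doubles a count or raises it from zero. It remains to show that a phase cannot end while it lies within one period. Let $M$ be that period's MDP.

*A model exists.* Let $M^\circ$ mix $M$ with the uniform law, giving the latter weight $1/(2T)$. Its entries are at least $1/(4ST)$. Under $M^\circ$ and the same optimal actions, the optimal hitting time of a target in $M$ decreases in expectation by at least $1-D/(2T)\ge\frac12$ per step. Thus $M^\circ\in\mathcal M$. By (a), $G_{M^\circ}\le G_M+\log2\le\Lambda_0$.

*Alarm (i) does not occur.* Write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following inequalities (Birgé and Massart, 1998):
$$d_H^2(P,Q)\le\mathrm{KL}(P\|Q)\le\big(2+\log\max(P/Q)\big)\,d_H^2(P,Q).$$
Let $I$ lie in the current episode, and let $I'$ be the part of the phase before that episode. A pair with $n_{I'}(z)=0$ contributes at most $\log4ST$ to $G_{\hat M}(I)$. Every other pair has $n_I(z)\le n_{I'}(z)$, and its rows satisfy
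$$d_H^2(\bar M_I,\hat M)\le3\big[d_H^2(\bar M_I,M)+d_H^2(\bar M_{I'},M)+d_H^2(\bar M_{I'},\hat M)\big].$$
Summing with weights $n_I(z)$ gives $G_{\hat M}(I)\le m\log4ST+9\Lambda_0(2+\log4ST)\le\Lambda$.

*Alarms (ii) and (iii) are unlikely.* Fix the start of the episode and the time of the alarm. Under $\hat M$, each individual test fires with probability at most $4e^{-\lambda}$, by Lemmas 2 and 3 and Freedman's inequality. In the absence of alarm (i), the episode's likelihood ratio of $M$ to $\hat M$ is at most $e^\Lambda$. So under $M$, the test fires without alarm (i) with probability at most $4e^{\Lambda-\lambda}$. A union bound over the $e^{O(\Lambda)}$ choices finishes the proof. ∎

## D Regret analysis

We work on the event of Lemma 5. Its complement adds $O(1)$ to the regret and to the expected number of switches. Write $g_t$ for the value of $g$ in the episode containing $t$.

**Lemma 6 (Intervals without alarm).** Let $I$ be an interval of length $n$ inside an episode, excluding the episode's last step.

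- (a) $\sum_{t\in I}(g-b_t)\le C(m\gamma n+D^2\lambda/\gamma)$.
- (b) If $I$ lies in a period with MDP $M$, then $n(\rho^\star(M)-g)\le CD^2\lambda/\gamma$.

*Proof.* Both claims are immediate if $n<n_0$. Otherwise $G_{\hat M}(I)\le\Lambda$ and $n\mu(z)/2\le n_I(z)\le4n\mu(z)$ for all $z$.

By (3), telescoping, and the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_{t\in I}(g-b_t)\le\sum_z\frac{\gamma\,n_I(z)}{\mu(z)}+\sum_zn_I(z)(\hat M-\bar M_I)f(z)+4D\le4m\gamma n+5D\sqrt{n\Lambda}+4D.$$
The AM–GM inequality gives (a).

For (b), Pinsker's inequality and Lemma 5(a) give $|(M-\hat M)f(z)|\le10D\sqrt{\Lambda/(n\mu(z))}$. Therefore
$$\rho^\star(M)\le\max_z\,[Mf(z)-h(s)]\le g+\max_z\Big[10D\sqrt{\tfrac\Lambda{n\mu(z)}}-\tfrac\gamma{\mu(z)}\Big]\le g+\frac{25D^2\Lambda}{n\gamma}.\qquad∎$$

**Proof of Theorem 2.** The bound on switches follows from Lemma 5(c). Summing Lemma 6(a) over the episodes gives
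$$\sum_t(g_t-b_t)\le C\sqrt{(K+1)T}+\mathrm{poly}\cdot\sum_{j\le K+1}\sqrt{T/j}\le\mathrm{poly}\cdot\sqrt{(K+1)T}.\tag{5}$$

The episodes and periods together cut time into at most $\mathrm{poly}\cdot(K+1)$ intervals. By Lemma 6(b), each contributes at most $\mathrm{poly}\cdot\sqrt T$ to $\sum_t(\rho^\star_t-g_t)$. This proves the first regret bound.

With a constant $\gamma$, the same sums give $Cm\gamma T+\mathrm{poly}\cdot(K+1)/\gamma$. This proves the claim for known $K$. ∎

**Proof of Theorem 3.** Here $\lesssim$ hides factors that depend on $S,A,D$ and are polylogarithmic in $T$.

**Step 1: Parameters.** Take $\eta$ as in Lemma 4, so that $\eta^{-1}\lesssim\varepsilon^{-4(S+1)}$. Let $w_0=(T^{S+1}/K^2)^{1/(2S+1)}\geq1$. It suffices to show that $\mathfrak R-\varepsilon T\lesssim\eta^{-2S-2}Kw_0$. This is trivial unless $\eta\ge1/T$ and $Kw_0\le T$, which we now assume.

Let $w\in[w_0,2w_0)$ be a power of two, and put $u=(\sqrt T/w)^{2S}$. Then
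$$Tu/w\le K^2,\qquad u\le2K,\qquad\sqrt{KT}\le Kw.\tag{6}$$
By (5) and (6), only $\sum_t(\rho^\star_t-g_t)$ remains to be bounded.

**Step 2: Easy contributions.** Phases with $w\gamma_j>1$ contribute $\lesssim Kw$ by Lemma 6(b).

In the other phases, call a window *clean* if it lies in one period and ends before the last step of its episode. There are $\lesssim Kw$ steps outside clean windows, and each contributes at most $1$. Call a clean window *bad* if $\rho^\star\ge g+\varepsilon$ on it. Clean windows that are not bad contribute at most $\varepsilon T$ in total.

**Step 3: Bad windows.** Consider an episode $e$ of a phase $j$ with $w\gamma_j\le1$. Suppose $J_e$ windows end before its last step, and $k_e$ of these are not clean. Alarm (iii) did not fire on these windows. By Lemma 5(b), the conditional mean scores of every probe therefore sum to at most $6(\sqrt{J_ev\lambda}+\lambda)$.

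By Lemma 3, clean windows contribute at least $0$ to this sum, and the others at least $-4v$ each. Assign each bad window to a probe given by Lemma 4. The number of probes depends only on $S$ and $A$. Hence the number of bad windows in $e$ is
$$\lesssim\eta^{-2}\big(k_e+\sqrt{J_e/v_e}+1/v_e\big),\qquad v_e=\Big(\frac{\eta w\gamma_j}{12D}\Big)^{2S}.$$

We have $1/v_e\lesssim\eta^{-2S}j^{-S}u$, so Lemma 5(c) gives $\sum_e1/v_e\lesssim\eta^{-2S}u$. Also $\sum_ek_e\le K$ and $\sum_eJ_e\le T/w$. By Cauchy–Schwarz and (6), the total number of bad windows is
$$\lesssim\eta^{-2S-2}\big(K+\sqrt{Tu/w}+u\big)\lesssim\eta^{-2S-2}K.$$
Each contributes at most $2Sw$, which completes the proof. ∎
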